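# A NEARLY INSTANCE-OPTIMAL SKETCH FOR LOW-RANK APPROXIMATION UNDER RANDOM ROW ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sketch $S$ compresses an $n\times d$ matrix $A$ to $SA$, and a low-rank approximation is then sought in the row space of $SA$. Learned sketches choose $S$ from training data. We ask what the best learned sketch can achieve when the position of a row carries no information, as with i.i.d. or shuffled data.

We construct one oblivious sketch with $m\cdot\mathrm{polylog}(n/\epsilon)$ rows and $O(\log(n/\epsilon))$ non-zero entries per column. On *every* matrix $A$, it matches *every* $m$-row sketch that receives the rows of $A$ in random order. If the competitor reaches excess error $\gamma$ with probability $p$, then our sketch reaches $(1+\epsilon)\gamma$ with probability at least $p-\epsilon$. The competitor may be dense and may be designed with full knowledge of $A$. Nothing is assumed about the spectrum of $A$ or the size of $\gamma$. Gaussian sketches and classical CountSketch need $\Omega(n)$ rows for this guarantee, even when $m=1$.

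If rows are shuffled only within $g$ known classes, our sketch grows by a factor of $g$. This is necessary when each class has at least $m$ rows. On such data, learning the classes is therefore as good as learning the whole sketch, up to a factor $g\cdot\mathrm{polylog}(n/\epsilon)$ in size.

## 1 INTRODUCTION

Classical sketches for low-rank approximation (LRA) are drawn without looking at the data. Indyk et al. (2019) showed that training the values of a sparse sketch can reduce its error considerably. In *A Framework for Learned CountSketch*, Liu et al. (2020) also trained the positions of the non-zero entries. They proved that the trained positions beat random ones on two input distributions.

A comparison with classical CountSketch leaves open *why* a learned sketch wins. It may have discovered what kind of row appears at each index. It may also have found a better way to compress an unordered collection of rows, suited to the geometry of the data. The evidence of Liu et al. points to the first explanation. Both of their distributions keep the heavy rows at fixed indices, and their gains are much larger on images than on text or graphs.

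The second effect is nevertheless real. On some inputs, a one-row sketch is exact in every row order, while CountSketch needs $\Omega(n)$ rows (Section 5). Different inputs favor different sketches: sums, samples, or dense random combinations. One might expect that finding the right sketch for unordered data requires learning too. We show that, up to polylogarithmic factors in size, it does not.

**Our results.** We measure a sketch by its *excess error*: the cost of the best rank-$k$ approximation in the sketched row space, minus the optimal cost. Our contributions are as follows.

- **A nearly instance-optimal sketch.** One sparse oblivious sketch with $O(m\log^9(n/\epsilon))$ rows matches every $m$-row sketch on every randomly ordered input. The loss is a factor $1+\epsilon$ in excess error and an additive $\epsilon$ in probability (Theorem 4.1).
- **A limit on learning.** Suppose the input distribution is invariant under permutations within $g$ known classes of rows. Then $O(gm\log^9(n/\epsilon))$ untrained rows match the optimal learned sketch (Corollary 4.2). At least $gm/2$ rows are needed when every class has at least $m$ rows (Proposition 5.2).
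- **A general comparison theorem.** These upper bounds follow from one statement about quadratic forms (Theorem 3.1). It also covers the centers of a fixed $k$-means clustering and sums of distances (Theorem 4.4).

The guarantee is multiplicative in the *excess* error, and the size depends on $\epsilon$ only logarithmically. Classical bounds spend $\Theta(k/\epsilon)$ rows to make the excess error at most $\epsilon$ times the optimal cost. They cannot certify a match with a competitor whose excess error is tiny or zero.

Our results concern algorithms whose output lies in the sketched row space. They do not cover sketch-and-solve regression. They also leave room for constant-factor gains at equal sketch size, such as those measured by Liu et al. We have not optimized the exponent 9.

**Related work.** Indyk et al. (2021) and Li et al. (2023) developed further learned sketches for LRA. Bartlett et al. (2022) and Sakaue & Oki (2023) bounded the number of samples needed to approach the best sketch in a class. These bounds do not determine how well that best sketch performs.

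For oblivious sketches, the optimality results we know are worst-case statements (Clarkson & Woodruff, 2009). The closest is by Epperly & Webber (2026), who prove that full-rank rotation-invariant sketches are minimax optimal for the randomized SVD. Yang (2026) studies when other sketches attain Gaussian accuracy. Our benchmark is the best sketch for the given input, which can be far better than Gaussian.

Comparing algorithms input by input while discounting the order follows Afshani et al. (2017). Sketching at geometrically decreasing sampling rates is due to Indyk & Woodruff (2005). Błasiok et al. (2017) showed that this design is nearly optimal, in the worst case, for estimating each symmetric norm of a vector. Stacks of CountSketches are due to Kane & Nelson (2014) and Nelson & Nguyên (2013). Lemma B.7 adapts the outlier-removal argument of Dunagan & Vempala (2004).

## 2 PRELIMINARIES

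**Definition 2.1 (CountSketch and stack).** *A* CountSketch *has independent columns, each with one random sign in a uniformly random position. A* stack *is the vertical concatenation of $\zeta$ independent CountSketches with $2f$ rows each, scaled by $\zeta^{-1/2}$. It has $M=2f\zeta$ rows.*

**Definition 2.2 (Excess error).** *For $A\in\mathbb R^{n\times d}$ with best rank-$k$ approximation $A_k$, let*
$$\Delta_k(S,A)=\min\{\|A-X\|_F^2:\ \mathrm{rank}(X)\le k,\ \mathrm{row}(X)\subseteq\mathrm{row}(SA)\}-\|A-A_k\|_F^2 .$$

This is the LRA proxy objective of Liu et al., minus its optimal value. It also lower bounds the excess error of their two-sided algorithm, whose output has rows in $\mathrm{row}(SA)$.

**Definition 2.3 (Shuffle).** *Fix a partition of $[n]$ into $g$* classes. *A* shuffle *is a uniformly random permutation matrix $\pi$ that preserves each class. A distribution of inputs is* exchangeable within classes *if $\pi A$ has the same law as $A$, for $\pi$ independent of $A$.*

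The main case is $g=1$, which includes every distribution with i.i.d. rows.

**Notation.** For a symmetric matrix $K$ and a subspace $W$, let $\mathrm{ind}(K\mid W)$ be the largest dimension of a subspace of $W$ on which $K$ is positive definite. We write $P_W$ for the orthogonal projection onto $W$, $\mathbf 1$ for the all-ones vector, and $\sigma_j$ for the $j$-th singular value (zero beyond the rank). The norm $\|\cdot\|$ is Euclidean or spectral.

## 3 FRAMEWORK

We first describe the sketch. We then state the comparison theorem from which the applications follow.

### SKETCH CONSTRUCTION

Given $m\ge1$ and $\delta\in(0,1/4]$, set
$$L=\lceil\log_2(2n/\delta)\rceil,\qquad R=C_1mL^3,\qquad f=C_2RL^4,\qquad \zeta=C_3L,$$
where $C_1,C_2,C_3$ are large absolute integers and $4$ divides $C_2$. Thus $M=O(mL^8)$. We divide each class into *shells* of geometrically decreasing size and sketch each shell separately.

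---

**Algorithm 1** SHELL-SKETCH

**Require:** classes of $[n]$; competitor size $m$; parameter $\delta$

1. **initialize** $U$ with $n$ columns and no rows
2. **for** each class $\Lambda$ **do**
3. &emsp;**while** $|\Lambda|>4M$ **do**
4. &emsp;&emsp;remove from $\Lambda$ a uniformly random shell $B$ of size $\lfloor|\Lambda|/2\rfloor$
5. &emsp;&emsp;split $B$ uniformly at random into $m+1$ buckets whose sizes differ by at most one
6. &emsp;&emsp;append to $U$ the matrix $H_B$ whose rows are the bucket indicators
7. &emsp;&emsp;append to $U$ two independent stacks $\Pi_B,\Pi_B'$ supported on $B$
8. &emsp;append $e_i^\top$ to $U$ for each leftover index $i\in\Lambda$
9. **return** $U$

---

The sketch has $O(gmL^9)$ rows and $O(L)$ non-zero entries per column. Applying it takes $O(L\cdot\mathrm{nnz}(A))$ arithmetic operations.

### COMPARISON WITH AN ARBITRARY SKETCH

**Theorem 3.1 (Comparison theorem).** *For every $S\in\mathbb R^{m\times n}$, there is a coupling of the output $U$ of Algorithm 1 with a shuffle $\pi$ that has the following property. For each fixed pair of positive semidefinite $n\times n$ matrices $K_+,K_-$, with probability at least $1-\delta$,*
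$$\mathrm{ind}\big((1-\delta)K_+-(1+\delta)K_-\mid \mathrm{row}(S\pi)\big)\ \le\ \mathrm{ind}\big(K_+-K_-\mid\mathrm{row}(U)\big).$$

The coupling is used only in the analysis. The law of $U$ does not depend on $S$.

To apply the theorem to an input $A$, we take $K_\pm=AT_\pm A^\top$ and use the identity
$$\mathrm{ind}(ATA^\top\mid\mathrm{row}(S))=\mathrm{ind}(T\mid\mathrm{row}(SA)).\tag{3.1}$$

The proof, in Appendix B, has two stages.

**Stage 1: Flattening the competitor.** We divide the columns of $S$ into shells of the prescribed sizes. On each shell, a vector of $\mathrm{row}(S)$ is the sum of a constant vector, a vector from a subspace with no heavy coordinates, and a small remainder. The entries of $S$ and $A$ have unbounded range, so even a small remainder could matter. The stack $\Pi'_B$ reproduces it exactly along the top singular directions of the shell. An anti-concentration lemma shows that the rest is negligible relative to the sketched vector itself.

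**Stage 2: Replacing one shell at a time.** We show that bucket sums and a stack find at least as many positive directions of a quadratic form as a shuffled subspace with no heavy coordinates. This holds for every form that annihilates $\mathbf 1$. A Schur complement therefore absorbs the influence of all other shells.

## 4 INSTANTIATIONS

In this section $\epsilon\in(0,1/2]$, and $U$ is the output of Algorithm 1 with $\delta=\epsilon^2/(10n^2)$. It has $O(gm\log^9(n/\epsilon))$ rows and $O(\log(n/\epsilon))$ non-zero entries per column.

### 4.1 LOW-RANK APPROXIMATION

**Theorem 4.1 (Near instance optimality for LRA).** *For every $A\in\mathbb R^{n\times d}$, every $S\in\mathbb R^{m\times n}$, every $1\le k\le\min(n,d)$ and every $\gamma\ge0$,*
$$\Pr_U\big[\Delta_k(U,A)\le(1+\epsilon)\gamma\big]\ \ge\ \Pr_\pi\big[\Delta_k(S,\pi A)\le\gamma\big]-\epsilon ,$$
*where $\pi$ is a shuffle.*

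Since $S$ is arbitrary, it may be chosen after seeing $A$, though before seeing $\pi$. By averaging, the theorem also compares $U$ with every random sketch whose columns are exchangeable, on every fixed input.

**Corollary 4.2 (Comparison with the optimal learned sketch).** *Let $\mathcal D$ be exchangeable within classes and supported on matrices with $\|A\|_F\le1$. Then*
$$\mathbb E_{U,\,A\sim\mathcal D}\,\Delta_k(U,A)\ \le\ (1+\epsilon)\inf_{S\in\mathbb R^{m\times n}}\mathbb E_{A\sim\mathcal D}\,\Delta_k(S,A)+\epsilon .$$

The additive term can be any inverse polynomial in $n$ at no asymptotic cost.

**Remark 4.3.** The spiked covariance and Zipfian distributions of Liu et al. are exchangeable within classes of equal row norm, with $g=2$ and $g=O(\log n)$ respectively. One training matrix reveals these classes. Hence one sample yields a sparse sketch that matches the optimal dense sketch with polylogarithmically more rows, for all $n$ and $d$. For other distributions, $U$ can replace the classical sketch in the concatenation safeguard of Indyk et al. (2019), since adding rows never increases $\Delta_k$.

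### 4.2 $k$-MEANS CLUSTERING

Fix vectors $v_1,\dots,v_q\in\mathbb R^d$ with $q\le n$, and an exponent $p\in[1,2]$. For a subspace $W$, let
$$\Phi(W)=\sum_{i=1}^q\mathrm{dist}(v_i,W)^p .$$

**Theorem 4.4 (Near instance optimality for fixed targets).** *For every $A$, every $S\in\mathbb R^{m\times n}$, all such vectors and every $\gamma\ge0$,*
$$\Pr_U\big[\Phi(\mathrm{row}(UA))\le(1+\epsilon)\gamma\big]\ \ge\ \Pr_\pi\big[\Phi(\mathrm{row}(S\pi A))\le\gamma\big]-\epsilon .$$

**Remark 4.5.** Fix a clustering of the rows of $A$, such as an optimal one, with cluster sizes $n_j$ and means $\mu_j$. Take $v_j=\sqrt{n_j}\,\mu_j$ and $p=2$. Then $\Phi(W)$ is exactly the increase in its $k$-means cost when the centers must lie in $W$. We make no claim about clusterings chosen after sketching. Taking the $v_i$ to be the rows of $A$ and $p=1$ gives the sum-of-distances objective.

## 5 EVALUATION

We compare sketches analytically on explicit inputs. The first result shows that standard sketches are far from satisfying Theorem 4.1.

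**Proposition 5.1 (Classical sketches are not instance optimal).** *Let $g=k=1$ and let $4$ divide $n$.*

*(a) There is an input on which $\mathbf 1^\top$ has zero excess error in every row order, while an $r$-row CountSketch or Gaussian sketch has expected excess error at least $3-12r/n$.*

*(b) There is an input on which sampling $m$ rows gives zero excess error with probability at least $1-2^{-m}$, while an $r$-row Gaussian sketch, even with $\mathbf 1^\top$ appended, has expected excess error at least $1-4r/n$.*

*Both inputs have spectral norm at most $2$.*

The second result shows that the size of $U$ is optimal up to the logarithmic factors.

**Proposition 5.2 (Lower bound).** *Suppose every class has at least $m$ indices. An oblivious sketch that satisfies the conclusion of Theorem 4.1 with $\epsilon\le1/2$ has at least $gm/2$ rows.*

## A APPENDIX

### A.1 CORRESPONDING TO SECTION 4.1: LOW-RANK APPROXIMATION

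*Proof of* **Theorem 4.1.** We assume $\gamma>0$. The case $\gamma=0$ follows by letting $\gamma\downarrow0$. Use the coupling of Theorem 3.1, and let
$$\lambda_j=\sigma_j(A)^2,\qquad \theta_j=\sigma_j(AP_{\mathrm{row}(S\pi A)})^2,\qquad \theta'_j=\sigma_j(AP_{\mathrm{row}(UA)})^2 .$$
The two excess errors are $\sum_{j\le k}(\lambda_j-\theta_j)$ and $\sum_{j\le k}(\lambda_j-\theta_j')$. All terms are non-negative.

Put $h=\epsilon\gamma/(2k)$. Consider the thresholds $\theta=\lambda_j-ih$ for $j\le k$ and integers $1\le i\le3k/\epsilon$. For each threshold, split $T=A^\top A-\theta I$ into its positive and negative parts, $T=T_+-T_-$, and apply Theorem 3.1 to $AT_\pm A^\top$. All these comparisons hold with probability at least $1-\epsilon$. Assume that they do, and that $\Delta_k(S,\pi A)\le\gamma$.

Fix $j\le k$. Since $0\le\lambda_j-\theta_j\le\gamma$, some threshold satisfies $\theta_j-2h\le\theta\le\theta_j-h$. We claim that $\theta'_j\ge\theta$. This is clear if $\theta\le0$.

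Otherwise, let $V\subseteq\mathrm{row}(S\pi A)$ be spanned by the top $j$ right singular vectors of $AP_{\mathrm{row}(S\pi A)}$. Every unit vector $x\in V$ satisfies $x^\top Tx\ge h$. Since $\lambda_i\ge\theta$ for $i\le j$, it also satisfies
$$x^\top T_-x\le\mathrm{tr}(P_VT_+)-\mathrm{tr}(P_VT)\le\sum_{i\le j}(\lambda_i-\theta)-\sum_{i\le j}(\theta_i-\theta)\le\gamma .$$
Therefore
$$x^\top\big((1-\delta)T_+-(1+\delta)T_-\big)x=(1-\delta)x^\top Tx-2\delta\,x^\top T_-x\ge(1-\delta)h-2\delta\gamma>0 .$$
The comparison and (3.1) give $\mathrm{ind}(T\mid\mathrm{row}(UA))\ge j$, which proves the claim. Summing over $j$ yields $\Delta_k(U,A)\le\gamma+2kh=(1+\epsilon)\gamma$. □

*Proof of* **Corollary 4.2.** Fix $A$ and $S$. For $t\ge0$, Theorem 4.1 gives
$$\Pr[\Delta_k(U,A)>t]\le\Pr[(1+\epsilon)\Delta_k(S,\pi A)>t]+\epsilon.$$
Since $\Delta_k\le1$, we integrate over $t\in[0,1]$. We then average over $A$ and use that $\pi A$ has law $\mathcal D$. □

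### A.2 CORRESPONDING TO SECTION 4.2: $k$-MEANS

*Proof of* **Theorem 4.4.** Fix $v$ and $\rho>0$. We first show that, except with probability $\delta$,
$$\mathrm{dist}(v,\mathrm{row}(S\pi A))\le\rho\quad\Longrightarrow\quad\mathrm{dist}(v,\mathrm{row}(UA))^2\le(1+4\delta)\rho^2.\tag{A.1}$$
This is trivial if $\rho\ge\|v\|$. Otherwise scale so that $\|v\|=1$, and write $\rho=\sin\alpha$. Take
$$T_+=(1+4\delta)\tan^2\!\alpha\cdot vv^\top,\qquad T_-=I-vv^\top.$$
The form $(1-\delta)T_+-(1+\delta)T_-$ is positive on every non-zero vector within angle $\alpha$ of $v$. By Theorem 3.1, $\mathrm{row}(UA)$ then contains a vector at an angle $\alpha'$ with $\tan^2\alpha'<(1+4\delta)\tan^2\alpha$. This implies $\sin^2\alpha'\le(1+4\delta)\sin^2\alpha$, proving (A.1).

Again we may assume $\gamma>0$. Put $h=\epsilon\gamma/(4q)$. Apply (A.1) to each $v_i$ and each $\rho$ with $\rho^p\in\{h,2h,\dots\}\cap(0,\gamma+h]$. There are at most $5n^2/\epsilon$ applications, so all succeed with probability at least $1-\epsilon$. If $\Phi(\mathrm{row}(S\pi A))\le\gamma$, rounding each term up to the grid gives
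$$\Phi(\mathrm{row}(UA))\le(1+4\delta)(\gamma+qh)\le(1+\epsilon)\gamma.\qquad\square$$

### A.3 CORRESPONDING TO SECTION 5: EVALUATION

*Proof of* **Proposition 5.1.** (a) Let $u=\mathbf 1/\sqrt n$ and $A=I+uu^\top$. The top singular vector is $u$, with $\sigma_1^2=4$, and $\mathbf 1^\top\pi A=2\cdot\mathbf 1^\top$ for every $\pi$. For non-zero $y$ in a subspace $W$ and $x=Ay$,
$$\frac{\|Ax\|^2}{\|x\|^2}=\frac{\|y\|^2+15\langle u,y\rangle^2}{\|y\|^2+3\langle u,y\rangle^2}\le1+12\|P_Wu\|^2 .$$
Both sketches are invariant in law under column sign changes. Their row spaces $W$ therefore satisfy $\mathbb E\|P_Wu\|^2=\mathbb E\,\mathrm{tr}(P_W)/n\le r/n$.

(b) Let $A$ have the rows $e_1,\dots,e_{n/2}$, followed by $n/4$ copies each of $\pm(2/\sqrt n)e_0$. The top singular vector is $e_0$, with $\sigma_1^2=2$, and the other singular values are $1$. Sampling any row of the second kind is exact.

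We have $A^\top y=(\sqrt2\,\tilde y_0,\tilde y_1,\dots,\tilde y_{n/2})$, where $y\mapsto\tilde y$ has orthonormal rows. This map sends $\mathbf 1$ to a vector orthogonal to $e_0$ and sends Gaussian rows to standard Gaussian vectors. The span $W$ of these images satisfies $\mathbb E\|P_We_0\|^2\le2r/n$. The excess error is at least $1-2\|P_We_0\|^2$. □

*Proof of* **Proposition 5.2.** Let $k=m$ and fix a class. Let $A$ be diagonal, with entry $2$ at $m$ indices of the class, $0$ at its other indices, and $1$ elsewhere. An $m$-row Vandermonde matrix with distinct nodes, supported on the class, has zero excess error for every shuffle.

The oblivious sketch must therefore have zero excess error with probability at least $1/2$. In that event, its row space contains an $m$-dimensional subspace supported on the class. Summing over the classes, its expected rank is at least $gm/2$. □

## B PROOF OF THE COMPARISON THEOREM

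**Preliminaries and Notation.** We call an event *likely* if it fails with probability at most $2^{-\kappa L}$. The absolute constant $\kappa$ can be made as large as needed by increasing the other constants. We intersect only $n^{O(1)}$ likely events, so the total failure probability is at most $\delta$.

The letter $C$ denotes absolute constants that do not depend on $C_1,C_2,C_3$. If there are no shells, then $\mathrm{row}(U)=\mathbb R^n$ and the theorem is trivial. We therefore assume $n>4M$. Every shell has size at least $2M$.

We use four standard inequalities.

- **(F1)** (Tropp, 2011, Corollary 1.3.) Let $Y_t$ be $d_1\times d_2$ martingale differences with $\|Y_t\|\le a$. Their *variations* are $\sum\mathbb E_{t-1}Y_tY_t^\top$ and $\sum\mathbb E_{t-1}Y_t^\top Y_t$. The probability that both have norm at most $v$ while $\|\sum Y_t\|\ge x$ is at most $(d_1+d_2)\exp(-x^2/(2v+2ax/3))$.
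- **(F2)** (Gross & Nesme, 2010, Theorem 1.) Draw $Y_1,\dots,Y_k$ without replacement from a mean-zero collection of symmetric $p\times p$ matrices of norm at most $a$, with $k\|\mathbb EY_1^2\|\le v$. Then $\Pr[\|\sum Y_t\|>x]\le2p\exp(-\min\{x^2/(4v),x/(2a)\})$. This applies to vectors by symmetric dilation.
- **(F3)** (Pinelis, 1994, Theorem 3.5.) Euclidean martingale differences with $\|y_t\|\le a_t$ satisfy $\Pr[\|\sum y_t\|\ge x]\le2\exp(-x^2/(2\sum a_t^2))$.
- **(F4)** (Ahlswede & Winter, 2002.) I.i.d. symmetric $p\times p$ matrices satisfy $\mathbb E\,\mathrm{tr}\exp(\sum_{t\le k}Y_t)\le p\|\mathbb Ee^{Y_1}\|^k$.

Call a subspace $E\subseteq\mathbb R^N$ *flat* if $\dim E\le m$, $E\perp\mathbf 1$, and
$$y_i^2\le\frac{C_0mL}{N}\|y\|^2\qquad\text{for all }y\in E,\ i\in[N].$$
The absolute constant $C_0\ge4$ is fixed in Lemma B.7 and does not depend on $C_1,C_2,C_3$.

### B.1 CONCENTRATION OF QUADRATIC FORMS

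**Lemma B.1.** *Let $\xi_1,\dots,\xi_N\in\mathbb R^p$, with $N,p\le n$, be martingale differences of norm at most $1$ with conditional covariances $\Sigma_t$. Let $D\ge1$ and $k_t=N-t+1$. Suppose it is likely that*
$$\|\Sigma_t-I/D\|\le C\big(\sqrt{L/(Dk_t)}+L/k_t\big)\quad\text{for all }t.\tag{B.1}$$
*Then, for every fixed symmetric $X$, it is likely that*
$$\Big\|\sum_{t,u}X_{tu}\xi_t\xi_u^\top-\frac{\mathrm{tr}X}{D}I\Big\|\le C\Big(\frac{L\|X\|_F}{\sqrt D}+L^2\|X\|\Big).$$

*Proof:* Put $v=\|X\|_F^2/D+L^2\|X\|^2$. It suffices to prove the bound $CL\sqrt v$. Let $X_t$ be row $t$ of $X$. Under (B.1) we have $\|\Sigma_t\|\le C(1/D+L/k_t)$. Since $\sum_t1/k_t\le L$,
$$\sum_t\|\Sigma_t\|\,\|X_t\|^2\le Cv.\tag{B.2}$$

*Diagonal terms.* By (B.1) and Cauchy–Schwarz, $\sum_t|X_{tt}|\,\|\Sigma_t-I/D\|\le CL\sqrt v$. The martingale $\sum_tX_{tt}(\xi_t\xi_t^\top-\Sigma_t)$ has increments at most $\|X\|$ and variations at most $Cv$. By (F1), its norm is likely at most $C\sqrt{Lv}$.

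*Off-diagonal terms.* These equal $\sum_t\xi_tz_t^\top$ plus its transpose, where $z_t=\sum_{u<t}X_{tu}\xi_u$. By (F3), it is likely that
$$\|z_t\|\le C\sqrt L\,\|X_t\|\quad\text{for all }t.\tag{B.3}$$

Let $X^<$ be the strictly lower triangular part of $X$. Splitting the indices dyadically writes it as a sum of at most $L$ matrices, each consisting of submatrices of $X$ on disjoint rows and columns. Hence $\|X^<\|\le L\|X\|$.

The matrix $Z=[z_1,\dots,z_N]=\sum_u\xi_u(X^<e_u)^\top$ is a martingale sum with increments at most $\|X\|$. One of its variations is bounded by (B.2), and the other by $\|X^<\|^2\le v$. So it is likely that $\|Z\|\le C\sqrt{Lv}$.

Finally consider $\sum_t\xi_tz_t^\top$, replacing $z_t$ by zero whenever it violates (B.3). This replacement is predictable. The increments are at most $C\sqrt L\|X\|$. The variations are at most $\sum_t\|z_t\|^2\|\Sigma_t\|\le CLv$ and $\|Z\|^2\le CLv$. Now (F1) gives the bound $CL\sqrt v$. □

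**Lemma B.2 (Shuffled flat subspaces).** *Let $E\subseteq\mathbb R^N$ be a flat subspace whose coordinates have been permuted uniformly at random, with $N\le n$. Let $X$ be a fixed symmetric matrix with $X\mathbf 1=0$ and $\|X\|\le2$. It is likely that every unit vector $y\in E$ satisfies*
$$|N\,y^\top Xy-\mathrm{tr}X|\le(\|X\|_F^2+R)/100 .$$

*Proof:* Let $D=9C_0mL$. Take an orthonormal basis matrix of the original subspace, permute its rows, and scale by $\sqrt{N/D}$. The resulting rows $x_1,\dots,x_N$ satisfy
$$\|x_t\|\le1/3,\qquad\sum_t x_t=0,\qquad\sum_t x_tx_t^\top=(N/D)I.$$

For $t<N$, put $k=N-t+1$ and let $\bar x_t$ be the mean of $x_t,\dots,x_N$. The Helmert vectors $h_t=\sqrt{k/(k-1)}\,(e_t-\frac1k\sum_{u\ge t}e_u)$ form an orthonormal basis of $\mathbf 1^\perp$. Define
$$\xi_t=\sum_u(h_t)_u\,x_u=\sqrt{k/(k-1)}\,(x_t-\bar x_t).$$
Given the earlier rows, $x_t$ is uniform among the remaining ones. So the $\xi_t$ are martingale differences of norm at most $1$, with
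$$\Sigma_t=\frac1{k-1}\Big(\sum_{u\ge t}x_ux_u^\top-k\,\bar x_t\bar x_t^\top\Big).$$
By (F2), it is likely that $\|\sum_{u\ge t}x_ux_u^\top-kI/D\|\le C(\sqrt{kL/D}+L)$ and $k\|\bar x_t\|^2\le CL$ for all $t$. (The second bound is trivial when $k\le L$.) This gives (B.1).

The matrix $\tilde X_{tu}=h_t^\top Xh_u$ has the same trace and norms as $X$, and $\sum X_{tu}x_tx_u^\top=\sum\tilde X_{tu}\xi_t\xi_u^\top$. Apply Lemma B.1 and multiply by $D$. The deviation is at most
$$C(L\sqrt D\|X\|_F+L^2D)\le\|X\|_F^2/100+CL^2D.$$
The last term is at most $R/100$ for large $C_1$. □

**Lemma B.3 (Stacks).** *Let $\Pi$ be a stack with $N\le n$ columns.*

*(a) For a fixed subspace $F$ of dimension at most $f$, it is likely that there is a linear map $z\mapsto c(z)$ on $\mathbb R^N$ with $\Pi^\top c(z)-z\perp F$ and $\|c(z)\|^2\le2\|z\|^2$.*

*(b) For a fixed symmetric $X$, it is likely that $\|\Pi X\Pi^\top-(\mathrm{tr}X/M)I\|\le C(L\|X\|_F/\sqrt M+L^2\|X\|)$.*

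*Proof:* Part (a) is the known injectivity of stacks (see Cohen, 2016; Beretta et al., 2026). We include a short proof. Let $Q$ be an orthonormal basis matrix of $F$, with rows $q_i$. For one CountSketch $G$ with $2f$ rows, put $Y=Q^\top G^\top GQ$. Then $\mathbb EY=I$, and
$$\mathbb E(Y-I)^2=\frac1{2f}\sum_{i\ne j}\big(\|q_j\|^2q_iq_i^\top+\langle q_i,q_j\rangle q_iq_j^\top\big)\preceq\frac{f+1}{2f}I\preceq I .$$
Since $Y\succeq0$, we get $\mathbb Ee^{-Y/4}\preceq I-\mathbb EY/4+\mathbb EY^2/32\preceq\frac{13}{16}I$. By (F4) and Markov's inequality, $Q^\top\Pi^\top\Pi Q\succeq I/2$ except with probability $fe^{-\zeta/16}$. Take $c(z)=\Pi Q(Q^\top\Pi^\top\Pi Q)^{-1}Q^\top z$.

For (b), the columns of $\Pi$ are independent symmetric unit vectors with covariance $I/M$. Apply Lemma B.1. □

### B.2 COMPARISON ON ONE SHELL

For symmetric $K$, let $\mathrm{clip}(K)$ be obtained by truncating each eigenvalue to $[-1,1]$.

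**Lemma B.4.** *Let $K$ be a fixed symmetric matrix such that $X=\mathrm{clip}(K)$ satisfies $\|X\|_F^2\le R$ and $\mathrm{tr}X\ge-R$. Let $Z$ be a fixed subspace of dimension at most $R$. For a stack $\Pi$, it is likely that there is a linear map $e:Z\to Z^\perp$ with*
$$z+e(z)\in\mathrm{row}(\Pi),\qquad e(z)^\top K\,e(z)\ge-\|z\|^2/2 .$$

*Proof:* Let $\eta=c/L^2$ for a small absolute constant $c$. Let $F$ be spanned by $Z$ and the eigenvectors of $K$ whose eigenvalues have magnitude at least $\eta$. Then $\dim F\le R+R/\eta^2\le f$ for large $C_2$.

Put $X'=P_{F^\perp}KP_{F^\perp}=P_{F^\perp}XP_{F^\perp}$. We have $\|X'\|\le\eta$, $\|X'\|_F^2\le R$ and $\mathrm{tr}X'\ge-R-f\ge-2f$. By Lemma B.3(b), it is likely that
$$\Pi X'\Pi^\top\succeq-\big(2f/M+CL\sqrt{R/M}+CL^2\eta\big)I\succeq-I/4 .$$
Take $c(z)$ from Lemma B.3(a) and let $e(z)=\Pi^\top c(z)-z$. Since $z\in F$, we have $e(z)=P_{F^\perp}\Pi^\top c(z)$. Hence
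$$e(z)^\top Ke(z)=c(z)^\top\Pi X'\Pi^\top c(z)\ge-\|z\|^2/2.\qquad\square$$

**Lemma B.5 (One shell).** *Let $2M\le N\le n$, and let $K$ be a fixed symmetric $N\times N$ matrix with $K\mathbf 1=0$. Let $E$ be a uniformly permuted flat subspace. Let $W=\mathrm{row}(H)+\mathrm{row}(\Pi)$, where the bucket matrix $H$ and the stack $\Pi$ are independent and drawn as in Algorithm 1. It is likely that*
$$\mathrm{ind}(K\mid E)\le\mathrm{ind}(K\mid W).$$

*Proof:* If $\mathrm{rank}(K)\le f$, apply Lemma B.3(a) to the range of $K$. It gives $\mathrm{ind}(K\mid W)=\mathrm{ind}(K\mid\mathbb R^N)$, which suffices.

Otherwise, $\|\mathrm{clip}(sK)\|_F^2$ increases continuously from $0$ to $\mathrm{rank}(K)>R$ as $s$ grows. Take the smallest $s>0$ at which $X=\mathrm{clip}(sK)$ satisfies $\mathrm{tr}X=-R/10$ or $\|X\|_F^2=R$. Rescale $K$ so that $s=1$. In either case $\|X\|_F^2\le R$, $\mathrm{tr}X\ge-R/10$ and $X\mathbf 1=0$.

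**1. If $\mathrm{tr}X=-R/10$.** By Lemma B.2, it is likely that $X$ is negative definite on $E$. Let $Z$ be spanned by the eigenvectors of $K$ with eigenvalue above $1$, so that $\dim Z\le R$. Then
$$\mathrm{ind}(K\mid E)\le\mathrm{ind}(K-X\mid\mathbb R^N)=\dim Z .$$
Apply Lemma B.4 to $Z$. Since $Z$ is invariant under $K$ and $e(z)\perp Z$,
$$(z+e(z))^\top K(z+e(z))\ge\|z\|^2-\|z\|^2/2 .$$
Thus $\mathrm{ind}(K\mid W)\ge\dim Z$.

**2. If $\|X\|_F^2=R$.** The subspace $Y=\mathrm{row}(H)\cap\mathbf 1^\perp$ has dimension $m$. Each bucket has at least $N/(4m)$ indices, so $Y$ is a uniformly permuted flat subspace. The matrix $X+X^2/2$ has trace at least $2R/5$, spectral norm at most $3/2$, and squared Frobenius norm at most $9R/4$. By Lemma B.2, it is likely positive definite on $Y$.

Condition on $Y$ and apply Lemma B.4 to $Z=XY+K(I+X)Y$, which has dimension at most $2m$. For $y\in Y$, put
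$$w=y+Xy+e(Xy)\in W.$$
The vector $e(Xy)$ is orthogonal to $K(I+X)y$, so the cross term vanishes and
$$w^\top Kw\ \ge\ y^\top(I+X)^2Ky-\|Xy\|^2/2\ \ge\ y^\top(X+X^2/2)y .$$
The last step uses $(1+x)^2\lambda\ge x+x^2$ for $x=\mathrm{clip}(\lambda)$. Indeed, for $|\lambda|\le1$ the difference is $x^2(1+x)$, and the other two cases are immediate.

So $w^\top Kw>0$ for every $y\ne0$, and $\mathrm{ind}(K\mid W)\ge m\ge\dim E$. □

### B.3 CHOOSING THE SHELLS

Let $s_1,\dots,s_n\in\mathbb R^m$ be the columns of $S$. In this subsection, $\Lambda$ is a fixed subset of one class, of size $N>4M$.

**Lemma B.6 (Anti-concentration).** *There is a set $\Lambda'\subseteq\Lambda$ with $|\Lambda'|\ge0.9N$, depending only on $S$ and $\Lambda$, with the following property. For every fixed $A$, it is likely over the shuffle $\pi$ that all $w\in\mathbb R^m$ and $i,i'\in\Lambda'$ satisfy*
$$\sigma_f\big((\pi A)_\Lambda\big)\cdot|\langle w,s_i-s_{i'}\rangle|\le2n^3\,\|w^\top S\pi A\| .$$
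*Here $(\pi A)_\Lambda$ is the submatrix of rows indexed by $\Lambda$.*

*Proof:* Say that a list of vectors *$r$-covers* $x$ if $x$ is a linear combination of them whose coefficients have $\ell_1$ norm at most $r$. In any finite list in $\mathbb R^p$, a maximum-volume basis $p$-covers every member, by Cramer's rule. Consequently:

(∗) If $k$ vectors in $\mathbb R^p$ are put in uniformly random order, the last one fails to be $p$-covered by the others with probability at most $p/k$.

*Step 1: The set $\Lambda'$.* Put $\hat s_i=(s_i,1)$. Draw $20(m+1)$ independent uniform indices from $\Lambda$. Let $\Lambda'$ consist of those $i$ for which the sampled vectors $(m+1)$-cover $\hat s_i$ with probability at least $1/2$. By (∗), the failure probability averaged over $i$ is at most $1/20$. So $|\Lambda'|\ge0.9N$.

A uniform subset $J\subseteq\Lambda$ of size $f/4$ can be coupled to contain $f/4$ independent uniform indices. These form at least $CL$ independent samples of the above size. So it is likely that $J$ is *rich*, meaning that $\{\hat s_j\}_{j\in J}$ $(m+1)$-covers every $\hat s_i$ with $i\in\Lambda'$. For rich $J$ and $i,i'\in\Lambda'$, we can write
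$$s_i-s_{i'}=\sum_{j\in J}\alpha_js_j,\qquad\sum_j\alpha_j=0,\qquad\sum_j|\alpha_j|\le2(m+1).\tag{B.4}$$

*Step 2: Special rows.* Condition on the set $\Omega$ of rows of $A$ placed in $\Lambda$. We may assume that $\sigma=\sigma_f(A_\Omega)>0$. Let $Q\Sigma V^\top$ be the rank-$f$ truncated SVD of $A_\Omega$, and let $Q_*$ be an $f\times f$ row submatrix of $Q$ of maximum volume. We call the corresponding rows of $A$ *special* and label them by $\ell\in[f]$.

The entries of $QQ_*^{-1}$ have magnitude at most $1$, so $\|Q_*^{-1}\|=\|QQ_*^{-1}\|\le n$. Put $T=V\Sigma^{-1}Q_*^{-1}$. Then $\|T\|\le n/\sigma$, and special row $\ell$ multiplied by $T$ equals $e_\ell^\top$.

Let $i_\ell$ be the position of special row $\ell$. Column $\ell$ of $S\pi AT$ is
$$v_\ell=u_\ell+s_{i_\ell},$$
where $u_\ell$ depends only on the positions of the non-special rows. Moreover,
$$|\langle w,v_\ell\rangle|\le(n/\sigma)\,\|w^\top S\pi A\|.\tag{B.5}$$

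*Step 3: Cancelling the shifts $u_\ell$.* Reveal the positions of all non-special rows. Then reveal the pairs $(\ell,i_\ell)$ one at a time, in an independent uniformly random order. At each time, the next pair is uniform among all pairs of an unrevealed label and an unrevealed position.

Call time $t$ *good* if, for at least half of these pairs $(\ell,i)$, the vector $u_\ell+s_i$ is $m$-covered by the $t$ vectors $v$ revealed so far. We claim it is likely that some $t\in[f/4,f/2)$ is good.

Call one of these $f/4$ steps a *miss* if the new vector is not $m$-covered by the earlier ones. Fix $\pi$ and expose the order backwards. By (∗), each step is a miss with conditional probability at most $4m/f\le1/8$. So fewer than a quarter of the steps are misses, except with probability $e^{-\Omega(f)}$.

In the forward direction, a step taken from a time that is not good is a miss with conditional probability at least $1/2$. So the probability that no time is good and fewer than a quarter of the steps are misses is also $e^{-\Omega(f)}$. This proves the claim.

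At a good time, averaging gives a position $i_*$ and $f/4$ unrevealed labels $\ell$ for which $u_\ell+s_{i_*}$ is $m$-covered. Select these labels using only the revealed information. At any other time in the range, select $f/4$ unrevealed labels by a fixed rule. Let $J_t$ be the set of positions of the selected labels.

For each fixed $t$, the set $J_t$ is a uniform subset of $\Lambda$ of size $f/4$. Indeed, the set of unrevealed positions is uniform in $\Lambda$, and given everything revealed, $J_t$ is uniform within that set. A union bound over $t$ shows it is likely that every $J_t$ is rich.

*Step 4: Conclusion.* Take a good time $t$. For each $j=i_\ell\in J_t$, the vector
$$s_j-s_{i_*}=v_\ell-(u_\ell+s_{i_*})$$
is $(m+1)$-covered by $v_1,\dots,v_f$. The coefficients in (B.4) sum to zero, so $s_i-s_{i'}=\sum_j\alpha_j(s_j-s_{i_*})$ is $2(m+1)^2$-covered. The lemma follows from (B.5) and $m+1\le n$. □

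Set $\tau=\delta/(18n^5)$.

**Lemma B.7 (A flat half).** *There are a set $B\subseteq\Lambda'$ of size $\lfloor N/2\rfloor$ and a flat subspace $E_B\subseteq\mathbb R^B$, depending only on $S$ and $\Lambda$, with the following property. For each $w\in\mathbb R^m$ there is a decomposition, linear in $w$,*
$$(S^\top w)_B=b\mathbf 1+y+z,\qquad y\in E_B,\qquad\|z\|\le\tau\sqrt n\max_{i,i'\in\Lambda'}|\langle w,s_i-s_{i'}\rangle| .$$

*Proof:* Fix $i_0\in\Lambda'$. By choosing an orthonormal basis, write $\langle w,s_i-s_{i_0}\rangle=\langle a,x_i\rangle$ for $i\in\Lambda'$. Here $a\in\mathbb R^p$ is linear in $w$, $p\le m$, and $\sum_{i\in\Lambda'}x_ix_i^\top=I$. Then $\|a\|$ is at most $\sqrt n$ times the maximum in the statement.

Put $\hat x_i=(x_i,1)$. For non-empty $J\subseteq\Lambda'$ with mean $\bar x_J$, define
$$\Gamma_J=\sum_{i\in J}\hat x_i\hat x_i^\top+\mathrm{diag}(\tau^2I_p,0),\qquad G_J=\sum_{i\in J}(x_i-\bar x_J)(x_i-\bar x_J)^\top\preceq I .$$
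Then $\det\Gamma_J=|J|\det(G_J+\tau^2I)$, which lies in $[\tau^{2m},2^mN]$. Let
$$\beta=\frac{20}{N}\ln\frac{2^mN}{\tau^{2m}}=O(mL/N).$$

Start from $J=\Lambda'$. While some $i\in J$ has $\hat x_i^\top\Gamma_J^{-1}\hat x_i>\beta$, delete it. Each deletion multiplies the determinant by less than $1-\beta$. So the process stops after fewer than $N/10$ deletions, with $|J|\ge0.8N$.

Choose $B$ uniformly among the subsets of $J$ of size $\lfloor N/2\rfloor$. Then $\mathbb E\Gamma_B\succeq0.4\,\Gamma_J$. In coordinates where $\Gamma_J=I$, (F2) bounds the deviation of $\Gamma_B$ from its mean by $C(\sqrt{L\beta}+L\beta)$ with positive probability. This is at most $0.1$ because $N>4M$.

Fix a set $B$ with $\Gamma_B\succeq\Gamma_J/4$. Then $\hat x_i^\top\Gamma_B^{-1}\hat x_i\le4\beta$ for $i\in B$. Applying Cauchy–Schwarz to the vector $(a,-\langle a,\bar x_B\rangle)$ gives
$$\langle a,x_i-\bar x_B\rangle^2\le4\beta\big(a^\top G_Ba+\tau^2\|a\|^2\big)\qquad\text{for all }a\in\mathbb R^p,\ i\in B.\tag{B.6}$$

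Split $a=a_1+a_2$ along the eigenspaces of $G_B$ with eigenvalues above $\tau^2$ and at most $\tau^2$, respectively. Put $y_i=\langle a_1,x_i-\bar x_B\rangle$ and $z_i=\langle a_2,x_i-\bar x_B\rangle$. Then $(S^\top w)_B-y-z$ is constant, and $\|z\|\le\tau\|a\|$.

The vectors $y$ form a subspace $E_B\perp\mathbf 1$ of dimension at most $m$. By (B.6), $y_i^2\le8\beta\|y\|^2$. So $E_B$ is flat for a suitable absolute constant $C_0$. □

### B.4 COMBINING THE SHELLS

*Proof of* **Theorem 3.1.**

**The coupling.** Run Algorithm 1 with one change: in line 4, take the shell $B$ supplied by Lemma B.7 for the current $\Lambda$. Call the result $U_0$. Let $\pi$ be an independent shuffle, and set $U=U_0\pi$.

The shells have the prescribed sizes, and $\pi$ moves them to uniformly random sets $\Omega_B$. The laws of the bucket matrices and stacks are invariant under column permutations. So $U$ has the law of the output of Algorithm 1.

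Extend vectors on a shell by zeros, and define
$$W_0=\mathrm{span}\{e_i:i\text{ is leftover}\}+\sum_B\big(\mathrm{span}(\mathbf 1_B)+\mathrm{row}(\Pi'_B)+E_B\big).$$
Write $K=K_+-K_-$.

**Stage 1.** Let $A=[K_+^{1/2},K_-^{1/2}]$. Then $AA^\top=K_++K_-$ and $K=A\,\mathrm{diag}(I,-I)A^\top$.

Consider a shell $B$, removed from the set $\Lambda$, and the remainder $z$ of Lemma B.7. Apply Lemma B.3(a) to $\Pi'_B$ and the span of the top $f$ left singular vectors of $(\pi A)_B$. Since $\|\Pi'_B\|\le\sqrt n$, we obtain $z'\in\mathrm{row}(\Pi'_B)$, linear in $z$, such that $z'-z$ is orthogonal to that span and has norm at most $3\sqrt n\|z\|$. By Lemmas B.6 and B.7, it is likely that for all $w$,
$$\|(z'-z)^\top(\pi A)_B\|\le\sigma_f((\pi A)_\Lambda)\cdot3\sqrt n\,\|z\|\le6n^4\tau\,\|w^\top S\pi A\| .$$

Replace $z$ by $z'$ on each of the at most $n$ shells. This turns $y=\pi^\top S^\top w$ into a vector $y'\in\pi^\top W_0$, linear in $w$, with
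$$\|A^\top(y'-y)\|\le(\delta/3)\|A^\top y\|.$$
Therefore
$$y'^\top Ky'\ge y^\top Ky-\delta\|A^\top y\|^2=y^\top\big((1-\delta)K_+-(1+\delta)K_-\big)y .$$
It follows that
$$\mathrm{ind}\big((1-\delta)K_+-(1+\delta)K_-\mid\mathrm{row}(S\pi)\big)\le\mathrm{ind}(K\mid\pi^\top W_0).\tag{B.7}$$

**Stage 2.** Condition on the sets $\Omega_B$. The subspaces $E'_B=\pi^\top E_B$ are independent, uniformly permuted flat subspaces of the spaces $\mathbb R^{\Omega_B}$. By permutation invariance, the blocks $H_B\pi$, $\Pi_B\pi$ and $\Pi'_B\pi$ are independent of these subspaces and of each other.

Starting from $\pi^\top W_0$, replace the summands $E'_B$ one at a time by
$$W_B=\mathrm{row}(H_B\pi)+\mathrm{row}(\Pi_B\pi).$$
The final subspace is $\mathrm{row}(U)$. We show that each replacement likely does not decrease the index.

Condition on the sum $F$ of all the other summands. It is independent of $(E'_B,W_B)$ and contains $\mathbf 1_{\Omega_B}$. First suppose that the form $K$ is non-degenerate on $F$. Let $P$ be the projection along $F$ onto the $K$-orthogonal complement of $F$, and put $\hat K=P^\top KP$. For every subspace $V$, the sum $F+V=F\oplus PV$ is $K$-orthogonal. Hence
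$$\mathrm{ind}(K\mid F+V)=\mathrm{ind}(K\mid F)+\mathrm{ind}(\hat K\mid V).$$
The matrix $\hat K$ annihilates $F$, so its principal submatrix on $\Omega_B$ annihilates $\mathbf 1$. By Lemma B.5, it is likely that
$$\mathrm{ind}(K\mid F+E'_B)\le\mathrm{ind}(K\mid F+W_B).\tag{B.8}$$

For general $F$, apply this argument to $K-\eta I$, which is non-degenerate on $F$ for all small $\eta>0$. On any fixed subspace, $K-\eta I$ and $K$ have the same index once $\eta$ is small enough. By Fatou's lemma, (B.8) holds with the same bound on the failure probability.

Combining (B.7) with (B.8) for every shell proves the theorem. □
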